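# Guidance in Variance Exploding Diffusion Models Revisited: Short Proof and Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance pushes the samples of a conditional diffusion model toward a chosen class. For variance exploding (VE) models and a mixture of two Gaussians, Yang et al. (2026, Theorem 4.2) state that guidance of strength $\eta$ never lowers the classification confidence, quantify the gain, and deduce the rate $1-O(\eta^{-1}(\log\eta)^2)$. In this work, we give a short proof from one exact scalar differential equation, using only one-variable calculus. The proof covers every VE schedule and gives the stronger rate $1-O(\eta^{-1})$, which is sharp. The monotonicity and rate claims are proved with no extra hypothesis. The quantitative claim is false as printed in certain regimes, as we show by counterexamples. We prove a corrected version for all diffusion times and all ordered initializations, and recover the printed version outside those regimes.

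## 1 Introduction

Conditional diffusion models generate data with a prescribed label by reversing a noising process. Two standard choices of this process are the variance preserving (VP) and variance exploding (VE) families (Song et al., 2021; Karras et al., 2022). In both, one usually adds a guidance term to the reverse drift to improve agreement with the label (Dhariwal and Nichol, 2021; Ho and Salimans, 2022).

Wu et al. (2024) measure this agreement by the classification confidence, the posterior probability of the target label at the generated sample. They analyze it for VP models on Gaussian mixtures. Yang et al. (2026) adapt the analysis to VE models. Their proof, the only one of their theorem that we know, has four ingredients: a comparison theorem for SDEs, an estimate of the noisy posterior through an auxiliary posterior, a bootstrap argument, and an implicit inequality from which the rate is extracted. This raises a question:

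*Can the confidence guarantee be read directly from the guided dynamics?*

### 1.1 Our Contribution

We show that it can. The gap between the log-odds of the guided and unguided samples, measured at the current noise level, solves an exact ordinary differential equation.

**One Equation, Three Conclusions.** The gap is nondecreasing, which gives monotonicity of the confidence. It stays above a straight line, which gives the quantitative bound. Its exponential grows at least linearly, which gives the rate (Theorem 4.1). We need no SDE comparison theorem and no auxiliary posterior, and the rate no longer depends on an implicit inequality. The whole proof is in Appendices A and B.1.

**The Printed Constants.** The quantitative claim of Yang et al. cannot be proved in its literal generality, because it is false (Proposition 5.1). Theorem 4.1 contains a corrected bound, and Corollary 4.2 recovers the printed one under restrictions that cannot be deleted. In particular, the entire printed theorem holds for both standard VE schedules when the samplers share their starting point and $T\ge\sqrt3$.

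**A Sharp Rate for Both VE and VP.** The same equation shows that the error has exact order $1/\eta$. This also holds for the VP reverse SDE (Proposition 4.3).

## 2 Related Work

**Theory on Classification Confidence.** The closest works are Wu et al. (2024) and Yang et al. (2026). From them we take the coupling of the two samplers by a common Brownian motion, the projection onto the difference of the means, and the form of the quantitative bound. Our integrating factor also appears in Yang et al., who apply it to a differential inequality after estimating the posterior and note that it preserves the sign of the gap. We apply it before making any estimate. The weighted gap is then exactly the quantity that enters the posterior, so the equation closes. The straight-line comparison and the exponentiation both exploit this fact.

**Other Theory on Guidance and Parametrization.** Chidambaram et al. (2024) describe the guided deterministic sampler on one-dimensional mixtures. Li and Jiao (2025) show for general data that guidance decreases the expected reciprocal of the classifier probability. They also follow the noisy classifier along the reverse process, but their result is an average and ours is pathwise. Measuring time by precision is familiar from stochastic localization (Montanari, 2023). The rescaling between VP and VE models is standard (see Karras et al., 2022).

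## 3 Preliminaries

**Target Distribution and Forward Process.** Let
$$p_*=w_1\mathcal N(\mu_1,I_d)+w_2\mathcal N(\mu_2,I_d),\qquad \mu=(\mu_1-\mu_2)/2\neq0,$$
where $w_1,w_2>0$ and $w_1+w_2=1$. The target label is $1$.

Fix $T>0$ and a continuous function $g\ge0$. Put $\sigma_t^2=\int_0^tg(u)^2\,du$ and assume $\sigma_T>0$. At forward time $t$, class $y$ has law $p_t(\cdot|y)=\mathcal N(\mu_y,(1+\sigma_t^2)I_d)$. The standard schedules are VE (SMLD), with $\sigma_t^2=t$, and VE (EDM), with $\sigma_t^2=t^2$.

Let $q_t(x,1)$ be the posterior probability of label $1$ at forward time $t$. The classification confidence is $\mathcal P(x,1)=q_0(x,1)$.

### 3.1 Guided and Unguided Samplers

For $\eta\ge0$, the guided reverse SDE is
$$dx_t=g(T-t)^2\big[\nabla\log p_{T-t}(x_t|1)+\eta\nabla\log q_{T-t}(x_t,1)\big]dt+g(T-t)\,dB_t.\tag{1}$$
The unguided process $z_t$ solves (1) with $\eta=0$ and the same Brownian motion. The initial points $x_0,z_0$ do not depend on $\eta$.

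The noise is additive and the drift is globally Lipschitz (see Appendix A). Once the continuous path $\int_0^tg(T-u)\,dB_u$ is fixed, (1) therefore has a unique solution for every $\eta$. We argue path by path. Constants in $O(\cdot)$ may depend on the unguided path, as they do in Yang et al.

### 3.2 The Statement of Yang et al.

Write
$$D=2\langle x_0-z_0,\mu\rangle,\qquad \bar p=\max_{0\le t\le T}\mathcal P(z_t,1),\qquad \mathcal F(p,u)=\frac{(1-p)e^{-u}}{p+(1-p)e^{-u}}.$$
When $D\ge0$, their Theorem 4.2 makes three almost sure claims.

1. $\mathcal P(x_t,1)\ge\mathcal P(z_t,1)$ for all $t\in[0,T]$.
2. The bound
$$\mathcal P(x_T,1)\ge\frac{\mathcal P(z_T,1)}{\mathcal P(z_T,1)+(1-\mathcal P(z_T,1))e^{-\mathcal U}}\ge\mathcal P(z_T,1)\tag{2}$$
holds for every $\mathcal U\ge0$ satisfying
$$\mathcal U\le\frac{D}{1+T}+\frac83\Big(1-\frac1{(1+T)^3}\Big)\eta\|\mu\|^2\min\{\mathcal F(\bar p,\mathcal U),w_2\}.\tag{3}$$
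3. For large $\eta$ one may take $e^{-\mathcal U}=\eta^{-1}(\log\eta)^2$, so that $\mathcal P(x_T,1)\ge1-O(\eta^{-1}(\log\eta)^2)$.

We read the undefined symbol $\bar z_T$ in their numerator as $z_T$. They compute the constants in (3) for VE (SMLD).

## 4 Guidance for VE Models: One Equation, Three Conclusions

We first present the equation, then the confidence guarantee, and finally its sharpness. Proofs are in the appendix.

### 4.1 The Log-Odds Gap

Define
$$s_t=\frac1{1+\sigma_{T-t}^2},\qquad \lambda(x)=\langle2x-\mu_1-\mu_2,\mu\rangle,\qquad h(a)=\frac{w_2}{w_2+w_1e^{a}}.$$
The precision $s_t$ increases from $r:=1/(1+\sigma_T^2)$ to $1$. The function $h$ is positive and strictly decreasing, with $h(0)=w_2$.

At reverse time $t$, the posterior log-odds of label $1$ at $x$ equal $\log(w_1/w_2)+s_t\lambda(x)$. The gap between the two samplers is therefore
$$E_t=s_t\big(\lambda(x_t)-\lambda(z_t)\big).$$
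With $Z_t=\lambda(z_t)$ and $K=4\eta\|\mu\|^2$, subtracting the two SDEs gives
$$\boxed{\ \dot E_t=K\,h(s_tZ_t+E_t)\,\dot s_t,\qquad E_0=rD.\ }\tag{4}$$

### 4.2 The Confidence Guarantee

Let $\bar q=\max_{0\le t\le T}q_T(z_t,1)$. This is the analogue of $\bar p$ for the classifier at the highest noise level.

**Theorem 4.1.** *Consider any VE schedule and suppose $D\ge0$. Almost surely, the following hold for all $\eta\ge0$.*

1. *$\mathcal P(x_t,1)\ge\mathcal P(z_t,1)$ for all $t\in[0,T]$.*

2. *The bound (2) holds for every $\mathcal U\ge0$ satisfying*
$$\mathcal U\le rD+4(1-r)\eta\|\mu\|^2\min\{\mathcal F(\bar p,\mathcal U),\mathcal F(\bar q,rD)\}.\tag{5}$$
*If $D\le\mathcal U$ or $\bar p\ge w_1$, one may replace $\mathcal F(\bar q,rD)$ by $w_2$.*

3. *The bound (2) holds with the explicit choice*
$$e^{\mathcal U}=1+4(1-r)\eta\|\mu\|^2\min\{1-\bar p,w_2\}.\tag{6}$$
*Hence $\mathcal P(x_T,1)\ge1-O(\eta^{-1})$. For large $\eta$, the choice $e^{-\mathcal U}=\eta^{-1}(\log\eta)^2$ satisfies (2), (3) and (5).*

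Parts 1 and 3 contain the first and third claims of Yang et al. in full. In part 2, the condition $D\le\mathcal U$ is automatic when $x_0=z_0$. The alternative $\bar p\ge w_1$ says that the unguided path is at some time at least as close to $\mu_1$ as to $\mu_2$. Comparing constants gives the printed second claim.

**Corollary 4.2.** *Let $T\ge\sqrt3$, $D\ge0$ and $\mathcal U\ge0$. Almost surely, (3) implies (2) in each of the following cases:*

- *the schedule is VE (SMLD), and $D\le\mathcal U$ or $\bar p\ge w_1$;*
- *the schedule is VE (EDM), and $D=0$.*

For large $T$, our coefficient $4(1-r)$ tends to $4$, while the printed coefficient tends to $8/3$. In these cases Theorem 4.1 is thus stronger than the printed bound.

### 4.3 The Rate Is Sharp for VE and VP Models

**Proposition 4.3.** *Under the assumptions of Theorem 4.1, almost surely*
$$\lim_{\eta\to\infty}\eta\big(1-\mathcal P(x_T,1)\big)=\frac{e^{-Z_T}}{4\|\mu\|^2\int_0^Te^{-s_tZ_t}\dot s_t\,dt}\in(0,\infty).$$
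*The limit is also finite and positive for the guided reverse SDE of the VP process $du_t=-u_t\,dt+\sqrt2\,dB_t$.*

Yang et al. contrast their VE result with the VP error bound $O(\eta^{-e^{-T}}(\log\eta)^{2e^{-T}})$, which they cite from Wu et al. By Proposition 4.3, the true exponents coincide in this two-component model with exact scores and continuous time. The constants may still differ.

## 5 The Printed Bound Needs Restrictions

None of the restrictions in Corollary 4.2 can be deleted.

**Proposition 5.1.** *Let $d=1$ and $w_1=w_2=1/2$. Let $z_0\sim\mathcal N(0,\sigma_T^2)$ be independent of $B$. In each setting below, there are parameters for which, with positive probability, some $\mathcal U\ge0$ satisfies (3) but violates (2):*

*(a) VE (SMLD), with $x_0=z_0$ and any $0<T<\sqrt3$;*

*(b) VE (SMLD), with $T=3$, on an event where $D>\mathcal U$ and $\bar p<w_1$;*

*(c) VE (EDM), with any $T>1$ and $D>0$.*

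These failures can be located in Appendix D of Yang et al.

- For (a), their Equation (6) has guidance coefficient $8$, whereas the sampler gives $4$. If their Equation (6) is taken as the definition of the dynamics, then $K$ doubles. Our proof then gives Corollary 4.2 for VE (SMLD) at every $T>0$, since $\frac83(1-r^3)\le8(1-r)$.
- For (b), an upper bound on the weighted gap $E_t$ is used as an upper bound on the larger unweighted gap $E_t/s_t$.
- For (c), the factor $1/(1+T)$ is specific to VE (SMLD).

## 6 Conclusion

The confidence guarantee for guided VE models follows from the single equation (4). This equation gives a shorter proof, corrects the quantitative bound, and identifies $1/\eta$ as the exact order of the error.

**Future work and limitation.** We treat the setting of the main theorem of Yang et al.: two components with identity covariance, exact scores and the continuous-time reverse SDE. We do not address their corollaries on deterministic sampling and larger mixtures, or their observations on diversity. With more components, the log-odds gaps solve a coupled system, and it would be interesting to find its sharp rate.

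# Appendix

## A The Calculation of the Log-Odds Gap

The likelihood ratio $p_{T-t}(x|1)/p_{T-t}(x|2)$ equals $e^{s_t\lambda(x)}$. Bayes' rule and the definition of $\mathcal F$ give
$$1-q_{T-t}(x,1)=h(s_t\lambda(x)),\qquad 1-\mathcal P(x,1)=h(\lambda(x)),\qquad \mathcal F(1-h(a),u)=h(a+u).\tag{7}$$
Since $(\log(1-h))'=h$, $\nabla\lambda=2\mu$ and $\dot s_t=g(T-t)^2s_t^2$, the sampler (1) reads
$$dx_t=\frac{\dot s_t}{s_t}\big[\mu_1-x_t+2\eta\,h(s_t\lambda(x_t))\,\mu\big]dt+g(T-t)\,dB_t.\tag{8}$$
Subtract the equation for $z_t$. The noise cancels, so $x_t-z_t$ is continuously differentiable, and the product rule gives
$$\frac d{dt}\big[s_t(x_t-z_t)\big]=2\eta\,h(s_t\lambda(x_t))\,\dot s_t\,\mu.$$
Take the inner product with $2\mu$ and use $s_t\lambda(x_t)=s_tZ_t+E_t$. This is (4).

## B The Confidence Guarantee

### B.1 Proof of Theorem 4.1

Put $M=\max_tZ_t$, so that $\bar p=1-h(M)$ and $\bar q=1-h(rM)$. By (7), the bound (2) says
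$$h(Z_T+E_T)\le h(Z_T+\mathcal U)\le h(Z_T).$$
For $\mathcal U\ge0$, it is therefore equivalent to $E_T\ge\mathcal U$.

**Part 1: the gap is nondecreasing.** The right side of (4) is nonnegative, so $E_t\ge rD\ge0$. Thus $\lambda(x_t)\ge\lambda(z_t)$, and (7) gives the claim.

**Part 2: the gap stays above a line.** Let
$$m=\min\{h(M+\mathcal U),\,h(r(M+D))\},\qquad L_t=rD+\frac{\mathcal U-rD}{1-r}(s_t-r).$$
Then $L_0=E_0$ and $L_T=\mathcal U$, and (5) gives $\dot L_t\le Km\dot s_t$. The quantity $s_tM+L_t$ is affine in $s_t$, so it lies between its endpoint values $r(M+D)$ and $M+\mathcal U$. Whenever $E_t\le L_t$, we therefore have
$$\dot E_t\ge K\,h(s_tM+L_t)\,\dot s_t\ge Km\dot s_t\ge\dot L_t.$$
If $E_T<L_T$, integrating this from the last time at which $E_t=L_t$ gives a contradiction. Hence $E_T\ge\mathcal U$.

For the version with $w_2$, Part 1 lets us assume $\mathcal U>rD$. If $D\le\mathcal U$, then $r(M+D)\le r(M+\mathcal U)$. If $\bar p\ge w_1$, then $M\ge0$ and $r(M+D)\le M+\mathcal U$. In both cases $r(M+D)\le\max\{M+\mathcal U,0\}$. Thus $m\ge\min\{\mathcal F(\bar p,\mathcal U),w_2\}$, and the condition with $w_2$ implies (5).

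**Part 3: the exponential of the gap grows linearly.** For $u\ge0$,
$$e^uh(a+u)=\frac{w_2}{w_2e^{-u}+w_1e^a}\ge h(a).\tag{9}$$
Set $b=h(\max\{M,0\})=\min\{1-\bar p,w_2\}>0$. By (4) and (9),
$$\frac d{dt}e^{E_t}\ge K\,h(s_tZ_t)\,\dot s_t\ge Kb\,\dot s_t,\qquad\text{so}\qquad e^{E_t}\ge1+Kb\,(s_t-r).\tag{10}$$
At $t=T$, this proves (2) with the choice (6). It also gives
$$1-\mathcal P(x_T,1)\le\frac{w_2}{w_1}e^{-Z_T-E_T}=O(\eta^{-1}).$$

Finally, let $e^{\mathcal U}=\eta/(\log\eta)^2$. For large $\eta$, this lies between $1$ and the value in (6), so (2) holds. By (9), $\eta\mathcal F(\bar p,\mathcal U)\ge(1-\bar p)(\log\eta)^2$. The right sides of (3) and (5) are thus at least a positive multiple of $(\log\eta)^2$, which eventually exceeds $\mathcal U\le\log\eta$. ∎

### B.2 Proof of Corollary 4.2

Put $\rho=1/(1+T)$. Then
$$\tfrac83(1-\rho^3)\le4(1-\rho)\iff1+\rho+\rho^2\le\tfrac32\iff T\ge\sqrt3.\tag{11}$$
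In the first case of the corollary, $r=\rho$. In the second, $r=1/(1+T^2)\le\rho$ and $D=0\le\mathcal U$. In both, (3) implies the $w_2$ version of (5), and Theorem 4.1 applies. ∎

## C The Sharp Rate

**Proof of Proposition 4.3.** By (4) and the equality in (9),
$$\frac{e^{E_T}-e^{rD}}K=\int_0^T\frac{w_2}{w_2e^{-E_t}+w_1e^{s_tZ_t}}\,\dot s_t\,dt.$$
By (10), $E_t\to\infty$ as $\eta\to\infty$ whenever $s_t>r$. This holds almost everywhere for the measure $\dot s_t\,dt$. The fraction in the integral is bounded by $(w_2/w_1)e^{-s_tZ_t}$, which is continuous and does not depend on $\eta$. Dominated convergence gives
$$\frac{e^{E_T}}K\longrightarrow\frac{w_2}{w_1}\int_0^Te^{-s_tZ_t}\dot s_t\,dt.$$
The formula follows because $1-\mathcal P(x_T,1)=h(Z_T+E_T)\sim(w_2/w_1)e^{-Z_T-E_T}$.

For the VP model, put $a_t=e^{t-T}$. At reverse time $t$, the forward marginal of class $y$ is $\mathcal N(a_t\mu_y,I_d)$. The guided sampler is therefore
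$$dx_t=\big[-x_t+2a_t\mu_1+4\eta a_t\,h\big(a_t^2\lambda(x_t/a_t)\big)\mu\big]dt+\sqrt2\,dB_t.$$
The rescaled process $\tilde x_t=x_t/a_t$ satisfies
$$d\tilde x_t=2\big[\mu_1-\tilde x_t+2\eta\,h(a_t^2\lambda(\tilde x_t))\mu\big]dt+\sqrt2\,a_t^{-1}dB_t.$$
This is (8) for the VE schedule $\sigma_t^2=e^{2t}-1$, for which $s_t=a_t^2$. The rescaling preserves the sign of $D$, and $\tilde x_T=x_T$. Hence the VE result applies. ∎

## D The Counterexamples

**Proof of Proposition 5.1.** Here $h(a)=1/(1+e^a)$. In each case we find $\mathcal U$ satisfying (3) with $E_T<\mathcal U$.

**(a)** Take $\eta=1$ and $\mu_1=-\mu_2=\varepsilon/2$, so that $K=\varepsilon^2$ and $Z_t=\varepsilon z_t$. By (11), we can fix $\theta$ with
$$1-r<\theta<\tfrac23(1-r^3).$$
Set $\mathcal U=\theta\varepsilon^2/2$. Fix $z_0$ and the Brownian path, and let $\varepsilon\to0$. The solution $z_t$ of the linear unguided equation stays uniformly bounded, so $\max_t|Z_t|\to0$. Also $0\le E_t\le\varepsilon^2$ by (4). Thus $h(s_tZ_t+E_t)\to1/2$ uniformly, and
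$$E_T=\big(1-r+o(1)\big)\frac{\varepsilon^2}2,\qquad\text{right side of (3)}=\Big(\tfrac23(1-r^3)+o(1)\Big)\frac{\varepsilon^2}2.$$
Almost surely, for all small $\varepsilon$, (3) holds and $E_T<\mathcal U$. The probability of this event therefore tends to $1$ as $\varepsilon\to0$.

**(b)** Take $\eta=1$, $\mu_1=-\mu_2=1/2$ and $x_0=z_0+100$. Then $r=1/4$, $K=1$, $D=100$, $E_0=25$ and $Z_t=z_t$. Consider the event
$$A=\{-27<z_t<-26\ \text{ for all }t\in[0,3]\}.$$
The solution of $dz_t=s_t(\frac12-z_t)\,dt+dB_t$ depends continuously on $(z_0,B)$ in the uniform norm. It is constant when $z_0=-26.5$ and $B_t=-27\int_0^ts_u\,du$. Wiener measure gives positive mass to every uniform neighborhood of a continuous path starting at $0$, and $z_0$ has a positive density. Hence $A$ has positive probability.

Set $\mathcal U=25+21/64$. On $A$ we have $M+\mathcal U<0$, so $\bar p<w_1$ and the minimum in (3) is $1/2$. Thus (3) holds with equality. However, $E_t\ge25$ and $h(a)\le e^{-a}$, so (4) gives
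$$E_T-25\le\int_{1/4}^1e^{27s-25}\,ds<\frac{e^2}{27}<\frac{21}{64}.$$

**(c)** The value $\mathcal U=D/(1+T)$ satisfies (3). By (4),
$$E_T\le\frac D{1+T^2}+4\eta\|\mu\|^2.$$
Since $T>1$ and $D>0$, this is smaller than $\mathcal U$ for all sufficiently small $\eta\ge0$. ∎
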